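\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,natbib,dsfont}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\def\d{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mb}{\mathcal{M}_{\rm b}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\id}{\mathds{1}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{A derivative-free proof of the elicitability theorem\\ for tail risk measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tail risk measure applies another risk measure, its generator, to the part of a loss distribution above a quantile. Fissler, Liu, Wang and Wei turned consistent scores for the generator into consistent scores for the quantile and the tail risk measure together, and showed that all regular consistent scores arise in this way. This paper gives an elementary, self-contained proof of their theorem. The construction follows from one identity. The converse follows from two comparisons of optimal forecasts along a segment of distributions, and it requires expected scores to be continuous instead of twice continuously differentiable. We also show by example that the monotonicity and integrability claims of the converse need a qualification, and we prove the converse with this qualification.

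\vspace{0.5em}\noindent
\textbf{Key-words}: Tail risk measures, elicitability, consistent scores, revenue equivalence

\vspace{0.5em}\noindent
\textbf{MSC Classification}: 91G70; 62C05
\end{abstract}

\section{Introduction}

Capital requirements in banking and insurance are based on Value-at-Risk (VaR) and Expected Shortfall (ES). Both belong to the tail risk measures of \citet{LW21}, which evaluate a generating risk measure on the losses above a quantile. To rank competing forecasts of such a quantity, one needs a consistent score, that is, a loss function whose expectation is smallest at the correct forecast \citep{G11}.

The consistent scores for the pair of VaR and ES were determined by \citet{FZ16}; see \citet{AS14} for an earlier family of examples. \citet[Theorem 5.3]{FLWW24} extended this result to general generators. The first two parts of their theorem construct scores, and the third and hardest part says that there are no others. The only proof of that part known to us is the original one. It uses Osband's principle \citep{O85,FZ16} to write the gradient of the expected score in terms of an unknown matrix function, derives differential equations for this matrix from the symmetry of the Hessian, and integrates them. It then invokes a pointwise form of Osband's principle \citep[Proposition 1 of the supplement]{FZ21}.

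Our proof replaces this machinery by two observations. If a distribution has a gap at its quantile, every point of the gap is an optimal quantile forecast. Moreover, the optimal forecast does not depend on where the mass below the gap lies. Each observation gives an identity for the score in a few lines, and the two identities together are the desired representation. The only tools are elementary analysis and convexity in finite dimensions. The resulting Theorem \ref{thm:main} has weaker hypotheses than the original. Its third part asserts monotonicity only on the range of the functional, and does not assert integrability of the separate terms of the representation. Both qualifications are unavoidable once the original hypotheses are read in a way that can be satisfied.

Several ingredients are borrowed. Identity \eqref{eq:RU} is a form of the minimization formula for ES of \citet{RU02}. Testing scores on two-point distributions is classical; see \citet{S71} and \citet{G11}. The telescoping sum in Step 2 is the revenue equivalence argument of auction theory \citep{M81}; see \citet{AH22} for an elementary treatment and \citet{FK21} for the link to scoring rules. Inequality \eqref{eq:mult} is a standard Lagrange multiplier bound, and may be seen as a finite-difference analogue of Osband's principle. Separation arguments appear in elicitation in \citet{SPWZ14}, and the approximation of point masses is taken from \citet{FZ16}.

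Section \ref{sec:prelim} fixes the setting, and Section \ref{sec:main} states and proves the theorem. Section \ref{sec:disc} compares the statement with the original one, and Section \ref{sec:concl} closes with some remarks. Appendix \ref{app:ass} derives our assumptions from the original ones, and Appendix \ref{app:proofs} proves two auxiliary lemmas.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and tail risk measures}

Fix $p\in(0,1)$ and a class $\M$ of distributions on $\R$. We use the same letter for a distribution and its distribution function, and write $\vee$ and $\wedge$ for maximum and minimum. The left quantile function of $F$ is $F^{-1}$. Its $p$-quantile and its tail distribution are
$$
Q_p(F)=[F^{-1}(p),F^{-1}(p+)],\qquad F_p=\frac{(F-p)_+}{1-p}.
$$
Put $\M^+=\M\cup\{F_p:F\in\M\}$. Mappings $\rho\colon\M\to\R$ and $\rho^*\colon\M^+\to\R$ form a \emph{$p$-tail pair} if $\rho(F)=\rho^*(F_p)$ for all $F\in\M$. \citet{FLWW24} adopt the convention that $\M$ contains the tails of its members, in which case $\M^+=\M$. We allow this but do not require it. Forecasts are written $z=(v,x)$, and we set
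$$
T(F)=Q_p(F)\times\{\rho(F)\},\qquad \A=\bigcup_{F\in\M}T(F).
$$
The compactly supported members of $\M$ form the class $\Mb$.

\subsection{Elicitability and identifiability}

A bar denotes expectation in the last argument, as in $\bar S(z,F)=\int S(z,y)\d F(y)$. Scores and identification functions have finite expectations on the class in question. A score $S$ is \emph{$\M$-consistent} for a functional $\Gamma$ if, for all $F\in\M$, every point of $\Gamma(F)$ minimizes $\bar S(\cdot,F)$. It is \emph{strictly} $\M$-consistent if there are no other minimizers, and then $\Gamma$ is \emph{$\M$-elicitable}. We call $\rho$ \emph{$\M$-conditionally elicitable} with $Q_p$ if $Q_p$ is $\M$-elicitable and $\rho$ is elicitable on $\M(v)=\{F\in\M:v\in Q_p(F)\}$ for each $v\in\R$.

A function $V^*\colon\R^2\to\R$ is a \emph{strict $\M^+$-identification function} for $\rho^*$ if $\rho^*(G)$ is the unique zero of $\bar V^*(\cdot,G)$ for each $G\in\M^+$. Given such a function, let
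$$
V(v,x,y)=\big(\id_{\{y\le v\}}-p,\ \id_{\{y>v\}}V^*(x,y)\big).
$$
For continuous $F\in\M$, the first component of $\bar V(v,x,F)$ vanishes exactly when $v\in Q_p(F)$, and the second then equals $(1-p)\bar V^*(x,F_p)$. Hence
\begin{equation}\label{eq:id}
\bar V(z,F)=0\iff z\in T(F).
\end{equation}

\section{Elicitability results}\label{sec:main}

\subsection{The theorem and the construction of scores}

For functions $S^*\colon\R^2\to\R$ and $a\colon\R\to\R$, consider the score
\begin{equation}\label{eq:form}
\begin{aligned}
S(v,x,y)&=\id_{\{y>v\}}S^*(x,y)+(\id_{\{y\le v\}}-p)S^*(x,v)+a(y)\\
&=S^*(x,v\vee y)-pS^*(x,v)+a(y).
\end{aligned}
\end{equation}
The converse part of the theorem uses the following conditions. Appendix \ref{app:ass} derives them from those of \citet{FLWW24}.

\begin{assumption}\label{ass}
\begin{enumerate}[(a)]
\item The class $\M$ is convex and its members have densities. For every $y\in\R$ there is a sequence $(F^y_n)$ in $\M$, with supports in one compact set, that converges weakly to the point mass $\delta_y$.
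\item The generator $\rho^*$ has a continuous strict $\M^+$-identification function $V^*$, and $V^*(x,\cdot)$ takes both signs on $(v,\infty)$ whenever $(v,x)\in\A$.
\item For $F\in\M$, the function $\bar S(\cdot,F)$ is continuous on $\A$. For $z\in\A$, the function $S(z,\cdot)$ is locally bounded. For almost every $(z,y)\in\A\times\R$, it is continuous at $y$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:main}
Let $(\rho,\rho^*)$ be a $p$-tail pair.
\begin{enumerate}[(i)]
\item Let $S^*$ be strictly $\M^+$-consistent for $\rho^*$, let $a$ be $\M$-integrable, and define $S$ by \eqref{eq:form}. Then $S(v,\cdot,\cdot)$ is strictly $\M(v)$-consistent for $\rho$ for every $v\in\R$, and $\rho$ is $\M$-conditionally elicitable with $Q_p$.
\item If in addition $S^*(x,\cdot)$ is strictly increasing for every $x$, then $S$ is strictly $\M$-consistent for $(Q_p,\rho)$.
\item Conversely, let $S\colon\R^3\to\R$ be (strictly) $\M$-consistent for $(Q_p,\rho)$, and let Assumption \ref{ass} hold. Then $\A$ is open, and there are $S^*$ and $a$ such that \eqref{eq:form} holds almost everywhere on $\A\times\R$. Each $S^*(x,\cdot)$ is (strictly) increasing on $\{y:(y,x)\in\A\}$. Moreover, $S^*$ is (strictly) consistent for $\rho^*$ on all members of $\M^+$ under which it is integrable, and these include the compactly supported ones.
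\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i) and (ii)]
Write $s=S^*(x,\cdot)$ and $q=F^{-1}$. Since $(1-p)\bar S^*(x,F_p)=\int_p^1s(q(r))\d r$, we have
\begin{equation}\label{eq:RU}
\begin{aligned}
\bar S(v,x,F)={}&(1-p)\bar S^*(x,F_p)+\bar a(F)\\
&+\int_0^p\big[s(v\vee q(r))-s(v)\big]\d r+\int_p^1\big[s(v\vee q(r))-s(q(r))\big]\d r.
\end{aligned}
\end{equation}
Now $v\in Q_p(F)$ if and only if $q\le v$ a.e.\ on $(0,p)$ and $q\ge v$ a.e.\ on $(p,1)$. In that case both integrals vanish, and what remains is minimized exactly at $x=\rho^*(F_p)=\rho(F)$. If $s$ is strictly increasing, the sum of the integrals is positive for every other $v$. This proves both consistency claims. The same identity with $s=\arctan$ shows that $Q_p$ is elicitable.
\end{proof}

\subsection{Characterization of scores}

In this subsection the hypotheses of part (iii) are in force. Two lemmas, proved in Appendix \ref{app:proofs}, let us work with point masses although $\M$ contains none.

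\begin{lemma}\label{lem:A}
\begin{enumerate}[(i)]
\item A point $(v,x)$ lies in $\A$ if and only if $V^*(x,\cdot)$ takes both signs on $(v,\infty)$. For $z_0\in\A$ there are $H_1,H_2,H_3\in\Mb$ and $\varepsilon>0$ such that, for all $z$ near $z_0$, the triangle with vertices $\bar V(z,H_i)$ contains the closed disc of radius $\varepsilon$ around $0$.
\item Let $F\in\Mb$, and let $U$ be any compactly supported distribution. For small $t>0$, the function $\bar V^*(\cdot,(1-t)F_p+tU)$ has a zero $x_t$ such that $x_t\to\rho(F)$ as $t\downarrow0$.
\end{enumerate}
\end{lemma}

In particular, $\A$ is open, one may lower $v$ without leaving $\A$, and by \eqref{eq:id} every point of $\A$ lies in $T(F)$ for some $F\in\Mb$.

A \emph{test distribution} is a compactly supported mixture of a distribution with a density and finitely many point masses; either part may be absent. We say that $z$ is \emph{optimal} for $P$ if it minimizes $\bar S(\cdot,P)$ over $\A$.

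\begin{lemma}\label{lem:ext}
The score $S$ can be changed on a null subset of $\A\times\R$, without changing its expectations under $\Mb$, so that the following holds. For each test distribution $P$, the function $\bar S(\cdot,P)$ is finite and continuous on $\A$. If $(v,x)\in\A$, and $L$ and $U$ are test distributions on $(-\infty,v)$ and $(v,\infty)$, respectively, then
\begin{equation}\label{eq:opt}
\bar V^*(x,U)=0\quad\Longrightarrow\quad (v,x)\text{ is optimal for }pL+(1-p)U.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main} (iii)]
We take the version of $S$ from Lemma \ref{lem:ext} and prove \eqref{eq:form} at every point of $\A\times\R$.

\medskip\noindent\emph{Step 1: The correct quantile is best even if $x$ is wrong.}
Let $(v,x),(v',x)\in\A$ and $y_0<v<y_1$. We claim that
\begin{equation}\label{eq:two}
\bar S(v,x,P)\le\bar S(v',x,P)\qquad\text{for }P=p\delta_{y_0}+(1-p)\delta_{y_1}.
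\end{equation}
Choose $F\in\Mb$ with $(v\vee v',x)\in T(F)$, and put $P_0=p\delta_b+(1-p)F_p$ with $b<v\wedge v'$. Both $v$ and $v'$ lie in the gap of $P_0$. Let $x_t\to x$ be given by Lemma \ref{lem:A} (ii) with $U=\delta_{y_1}$. By \eqref{eq:opt}, the forecast $(v',x)$ is optimal for $P_0$, and $(v,x_t)$ is optimal for $(1-t)P_0+tP$ when $t$ is small. So $(v,x_t)$ does no better than $(v',x)$ under $P_0$, and no worse under the mixture. It therefore does no worse under $P$, and $t\downarrow0$ gives \eqref{eq:two}. By symmetry, equality holds in \eqref{eq:two} if also $y_0<v'<y_1$.

\medskip\noindent\emph{Step 2: Score differences are constant below the quantile forecasts.}
For $z=(v,x)$ and $z'=(v',x')$ in $\A$, we claim that $D=S(z',\cdot)-S(z,\cdot)$ is constant on $(-\infty,v\wedge v')$. If $x=x'$, this follows from Step 1, which gives $pD(y_0)+(1-p)D(y_1)=0$ for $y_0<v\wedge v'$ and $y_1>v\vee v'$. We may thus lower the larger of $v$ and $v'$ and assume $v=v'$.

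Choose $F,F'\in\Mb$ with $z\in T(F)$ and $z'\in T(F')$. For $k=0,\dots,n$, the mixture $(1-\frac kn)F+\frac knF'$ has $v$ as a $p$-quantile and has the tail $U_k=(1-\frac kn)F_p+\frac knF'_p$. Put $z_k=(v,\rho^*(U_k))\in\A$ and $D_k=S(z_k,\cdot)-S(z_{k-1},\cdot)$. For $y,y'<v$, applying \eqref{eq:opt} to $z_k$ and to $z_{k-1}$ gives
$$
pD_k(y)+(1-p)\int D_k\d U_k\ \le\ 0\ \le\ pD_k(y')+(1-p)\int D_k\d U_{k-1}.
$$
Since $U_{k-1}-U_k=(F_p-F'_p)/n$ and $D_1+\dots+D_n=D$, summation yields
$$
p\big(D(y)-D(y')\big)\le\frac{1-p}{n}\int D\d(F_p-F'_p).
$$
Letting $n\to\infty$ and exchanging $y$ and $y'$ proves the claim.

\medskip\noindent\emph{Step 3: The representation.}
By Assumption \ref{ass} (a), $\A$ has points with arbitrarily large $v$. Put $a(y)=S(z,y)-S(z,0)$ for any $z\in\A$ with $v>y\vee0$. By Step 2, the choice of $z$ is immaterial, and there is a function $g$ on $\A$ with
$$
S(v,x,y)=(1-p)g(v,x)+a(y)\qquad\text{for }y<v.
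$$
Like $S(\cdot,y)$, the function $g$ is continuous. Let $W(v,x,y)=S(v,x,y)+pg(v,x)-a(y)$. For $v>y$, this equals $g(v,x)$. For $y_0<v<y$ and $P=p\delta_{y_0}+(1-p)\delta_y$, we have
$$
(1-p)W(v,x,y)=\bar S(v,x,P)-\bar a(P),
$$
which does not depend on $v$ by Step 1. Define $S^*(x,y)$, for $x\in\rho(\M)$ and $y\in\R$, as this common value of $W(v,x,y)$ for $v<y$. If $(y,x)\in\A$, continuity at $v=y$ gives $S^*(x,y)=W(y,x,y)=g(y,x)$. Hence $g(v,x)=S^*(x,v)$ and $W(v,x,y)=S^*(x,v\vee y)$, which is \eqref{eq:form}. By their definitions, $a$ and $S^*(x,\cdot)$ are integrable under all test distributions.

\medskip\noindent\emph{Step 4: Monotonicity.}
Let $y<y'$ and $(y',x)\in\A$. With $y_1=y$ and $v'=y'$, inequality \eqref{eq:two} reads $S^*(x,y)\le S^*(x,y')$. If equality holds, then $S^*(x,\cdot)$ is constant on $[y,y']$, and so $S(y,x,\cdot)=S(y',x,\cdot)$. This rules out strict consistency, because some $F\in\Mb$ has $(y,x)\in T(F)$ and $F(y')>p$. To obtain such an $F$, give a small weight to a member of $\Mb$ that charges $(y,y')$, and spread the rest over $H_1,H_2,H_3$ from Lemma \ref{lem:A} so that $\bar V(y,x,F)=0$.

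\medskip\noindent\emph{Step 5: Consistency.}
Inserting \eqref{eq:form} into \eqref{eq:opt}, with $v$ arbitrarily far to the left, shows that for every test distribution $U$,
\begin{equation}\label{eq:gen}
\text{each zero of $\bar V^*(\cdot,U)$ in $\rho(\M)$ minimizes $\bar S^*(\cdot,U)$ over $\rho(\M)$.}
\end{equation}
Let $S^*$ be integrable under $G\in\M^+$, and let $x=\rho^*(G)$. Then $x\in\rho(\M)$. Indeed, this is clear if $G$ is a tail, and it follows from Lemma \ref{lem:A} (i) if $V^*(x,\cdot)$ takes both signs. In the remaining case $G\in\M$ and $V^*(x,\cdot)=0$ $G$-almost surely, so $x=\rho^*(G_p)=\rho(G)$.

Fix $x'\in\rho(\M)$ with $x'\ne x$. The mean of an integrable $\R^4$-valued function lies in the convex hull of its range. So some finitely supported $U$ gives the same expectations as $G$ to $V^*(x,\cdot)$, $V^*(x',\cdot)$, $S^*(x,\cdot)$ and $S^*(x',\cdot)$. By \eqref{eq:gen}, $\bar S^*(x,G)\le\bar S^*(x',G)$.

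Suppose that equality holds. Choose $F\in\Mb$ and $v$ with $(v,x')\in T(F)$. Then $x'$ minimizes both $\bar S^*(\cdot,U)$ and $\bar S^*(\cdot,F_p)$. Take $x_t$ from Lemma \ref{lem:A} (ii), with $t$ so small that $(v,x_t)\in\A$. We have $x_t\ne x'$ because $\bar V^*(x',U)\ne0$. By \eqref{eq:gen}, $x_t$ does as well as $x'$ under $(1-t)F_p+tU$, and hence under $F_p$. By \eqref{eq:RU}, $\bar S(v,x_t,F)=\bar S(v,x',F)$, so $S$ is not strictly consistent.

Finally, fix $x_0\in\rho(\M)$ and set $S^*(x,\cdot)=S^*(x_0,\cdot)+1$ for $x\notin\rho(\M)$. This defines $S^*$ on $\R^2$ and creates no new minimizers.
\end{proof}

\section{Examples and discussion}\label{sec:disc}

Under the convention $\M^+=\M$, parts (i) and (ii) are those of \citet[Theorem 5.3]{FLWW24}. Part (iii) calls for a closer comparison.

\begin{remark}
Assumption B.1 of that paper requires each $F\in\M$ to have a continuous density $f$. This is incompatible with the convention that $F_r\in\M$ for all $F\in\M$ and $r\in(0,1)$: if $f(y)>0$ and $r=F(y)$, then $F_r$ has a kink at $y$. Read literally, the original part (iii) therefore holds for lack of instances. It acquires content when the convention is dropped and the generator is defined and identified on $\M^+$, which is the reading used here. Assumption \ref{ass} can be met with or without the convention.
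\end{remark}

The original part (iii) also says that $S^*(x,\cdot)$ increases on all of $\R$, and it treats $S^*$ and $a$ as $\M$-integrable. Neither holds in general without the convention. To see this, note first that $S^*$ and $a$ are unique up to additive constants, almost everywhere on $\rho(\M)\times\R$ and $\R$. Indeed, suppose that \eqref{eq:form} vanishes a.e.\ on $\A\times\R$. The case $y<v$ shows that $a$ is a.e.\ constant, and that so is $S^*(x,v)$ on $\A$. The case $y>v$ then shows the same for $S^*$ on $\rho(\M)\times\R$.

\begin{example}\label{ex}
Let $p=1/2$, and let $\M$ consist of the distributions with a continuous density that is positive exactly on some bounded interval $(-c,c)$. Put $u(y)=e^{-y}\sin y$, $\rho^*(G)=\int u\d G$ and $V^*(x,y)=x-u(y)$. Define $S$ by \eqref{eq:form} with $a=0$ and
$$
S^*(x,y)=x^2/2-xu(y)-3e^{-2y}.
$$
For fixed $v$, the expected score has the unique minimizer $x(v)=2\int u(v\vee y)\d F(y)-u(v)$, and $|x(v)|\le3e^{-v}$. Moreover,
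$$
\frac{\mathrm d}{\mathrm dv}\bar S(v,x(v),F)=\big(F(v)-\tfrac12\big)\big(6e^{-2v}-x(v)u'(v)\big).
$$
The last factor is positive since $|u'(v)|\le\sqrt2e^{-v}$, and $x(v)=\rho(F)$ at the median. So $S$ is strictly consistent.

All conditions recalled in Appendix \ref{app:ass} hold. The set $\A=\{(v,x):\inf_{y>v}u(y)<x<\sup_{y>v}u(y)\}$ is simply connected, and Lemma \ref{lem:A} gives (v). For (vi), note that $\partial_x\bar V_2=1/2$ at the median, and that the density there can be raised by mixing in a narrow peak and compensating with $H_1,H_2,H_3$. The other conditions are immediate. However, $\rho(\M)=\R$ and $\partial_yS^*(x,0)=6-x<0$ for $x>6$. By uniqueness, no representation of $S$ has $S^*(x,\cdot)$ increasing on $\R$ for all $x$.

For integrability, enlarge $\M$ by all $F$ with an everywhere positive continuous density and $\int e^{-y}\d F(y)<\infty$. Add $e^y$ to $S^*$ and take $a(y)=-e^y$. The score is bounded in $y$, and the arguments above still apply. But neither $S^*$ nor $a$ is integrable when $\int e^y\d F(y)=\infty$.
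\end{example}

\section{Concluding remarks}\label{sec:concl}

The form \eqref{eq:form} reflects two features of the pair $(Q_p,\rho)$: the quantile can move freely across a gap, and the pair ignores the location of the mass below the gap. Steps 1 and 2 pass these features on to the score. Differentiability of expected scores, simple connectedness of $\A$ and uniqueness of quantiles are not needed. We do use the continuity of $V^*$, which is implicit in the original assumptions. We have not treated the converse for generators without a continuous identification function, such as quantiles.

\appendix
\section*{Appendices}

\section{Assumptions}\label{app:ass}

Besides unique $p$-quantiles, \citet[Assumption B.1]{FLWW24} require the following.
\begin{enumerate}[(i)]\itemsep0pt
\item The interior of $\A$ is simply connected.
\item The generator has a locally bounded strict identification function $V^*$.
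\item For $F\in\M$, the function $\bar V(\cdot,F)$ is $C^1$; thus $F$ has a continuous density $f$.
\item For $F\in\M$, the function $\bar S(\cdot,F)$ is $C^2$.
\item The class $\M$ is convex, and for $z\in\A$ some triangle with vertices in $\{\bar V(z,F):F\in\M\}$ has $0$ in its interior.
\item Each $z=(v,x)\in\A$ is attained by two members of $\M$ with equal values of $\partial_x\bar V_2(z,F)$ and different values of $f(v)$.
\item For almost every $(z,y)\in\A\times\R$, both $V(z,\cdot)$ and $S(z,\cdot)$ are continuous at $y$.
\item Point masses can be approximated as in Assumption \ref{ass} (a).
\end{enumerate}
Local boundedness of $S(z,\cdot)$ is a standing convention of \citet[Definition 2.1]{FZ16}, on whose results the original proof rests.\footnote{It cannot be omitted. Let $\psi(y)=\operatorname{sign}(y)|y|^{-1/2}$ and $\psi(0)=0$, and restrict the first class in Example \ref{ex} by $\int\psi\d F=0$. This constraint can be met by adding an arbitrarily small mass near $0$, so (i)--(viii) persist. The score $S(v,x,y)+v\psi(y)$ has the same expectations as $S$, but it is not of the form \eqref{eq:form}.} With it, parts (a) and (c) of Assumption \ref{ass} are contained in the list.

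For part (b), any $y_0\in\R$ is the $p$-quantile of a mixture of $F_n^{y_0-1}$ and $F_n^{y_0+1}$ with $n$ large. By (vi), some $F\in\M$ therefore has $f>0$ on an open interval $J$ around $y_0$. By (iii), the function $(x,y)\mapsto-\partial_v\bar V_2(y,x,F)/f(y)$ is continuous on $\R\times J$. Since $\bar V_2(v,x,F)=\int_v^\infty V^*(x,y)f(y)\d y$, it equals $V^*(x,y)$ for every $x$ and almost every $y\in J$. These local versions agree on overlaps, so they define a continuous version of $V^*$ with the same expectations under $\M^+$. By (v), this version takes both signs on $(v,\infty)$ whenever $(v,x)\in\A$.

\section{Proofs in Section \ref{sec:main}}\label{app:proofs}

We use repeatedly that $\int\varphi\d F_n^y\to\varphi(y)$ if $\varphi$ is measurable, locally bounded and continuous at $y$.

\begin{proof}[Proof of Lemma \ref{lem:A}]
(i) Let $z_0=(v,x)$, and suppose that $V^*(x,y_2)<0<V^*(x,y_3)$ for some $y_2,y_3>v$. By Assumption \ref{ass} (b), this covers every $z_0\in\A$. Take $y_1<v$. The vectors $V(z_0,y_i)$ are
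$$
(1-p,0),\qquad(-p,V^*(x,y_2)),\qquad(-p,V^*(x,y_3)),
$$
and they span a triangle with $0$ in its interior. So do the vectors $\bar V(z_0,H_i)$, where $H_i=F_n^{y_i}$ and $n$ is large. Each $\bar V(\cdot,H_i)$ is continuous, which gives the claim about the disc. Some mixture $F$ of the $H_i$ has $\bar V(z_0,F)=0$, so $z_0\in\A$ by \eqref{eq:id}.

(ii) The continuous function $m=\bar V^*(\cdot,F_p)$ vanishes only at $x=\rho(F)$. By the intermediate value theorem, it suffices to show that $m$ changes sign there. Suppose instead that $m\ge0$, the case $m\le0$ being symmetric. Take $v\in Q_p(F)$ and, by (i), $F'\in\Mb$ with $\bar V(v,x,F')=(0,-\varepsilon)$. Then $(1-t)F+tF'\in\M$ has the tail $G=(1-t)F_p+tF'_p$. For small $t>0$, the function $\bar V^*(\cdot,G)$ is negative at $x$ and positive at $x\pm1$. It thus has two zeros, contrary to the strictness of $V^*$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ext}]
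Fix $z,z'\in\A$. By consistency and \eqref{eq:id}, the convex set
$$
K=\big\{\big(\bar V(z,F),\ \bar S(z',F)-\bar S(z,F)\big):F\in\M\big\}\subseteq\R^2\times\R
$$
misses the ray $\{0\}\times(-\infty,0)$. Separating the two gives a nonzero $(\mu,\gamma)$ with $\gamma\ge0$ and $\mu\cdot w+\gamma d\ge0$ for all $(w,d)\in K$. The vectors $w$ cover a disc around $0$, so $\gamma>0$. With $\lambda(z,z')=-\mu/\gamma$, we obtain
\begin{equation}\label{eq:mult}
\bar S(z',F)-\bar S(z,F)\ge\lambda(z,z')\cdot\bar V(z,F)\qquad\text{for all }F\in\M.
\end{equation}
For $z$ near a point $z_0\in\A$, Lemma \ref{lem:A} (i) now gives $\varepsilon|\lambda(z,z')|\le\max_i[\bar S(z',H_i)-\bar S(z,H_i)]$. Hence $\lambda(z,z')\to0$ as $z,z'\to z_0$.

Define $S_0(z,y)=\limsup_n\bar S(z,F_n^y)$. By Assumption \ref{ass} (c), this is finite and equals $S(z,y)$ almost everywhere. Taking upper limits in \eqref{eq:mult}, with $z=(v,x)$, yields
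\begin{align}
S_0(z',y)-S_0(z,y)&\ge\lambda(z,z')\cdot V(z,y)&&\text{for }y\ne v,\label{eq:point}\\
S_0(z',y)-S_0(z,y)&\ge-|\lambda(z,z')|\,(1+|V^*(x,y)|)&&\text{for all }y.\nonumber
\end{align}
The second bound, used also with $z$ and $z'$ exchanged, shows that $S_0(z',\cdot)\to S_0(z,\cdot)$ uniformly on compact sets as $z'\to z$. By Fubini's theorem, $S_0(z,\cdot)=S(z,\cdot)$ a.e.\ for $z$ in a dense subset of $\A$. So every $S_0(z,\cdot)$ is Lebesgue measurable and essentially bounded on compact sets, and $\bar S_0(\cdot,P)$ is finite and continuous for each test distribution $P$. For $F\in\Mb$, the continuous functions $\bar S_0(\cdot,F)$ and $\bar S(\cdot,F)$ agree on a dense set, and thus on $\A$.

Finally, the distribution $P=pL+(1-p)U$ in \eqref{eq:opt} has no atom at $v$ and satisfies $\bar V(z,P)=0$. Integrating \eqref{eq:point} against $P$ gives $\bar S_0(z',P)\ge\bar S_0(z,P)$. So $S_0$ is the required version.
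\end{proof}

\end{document}
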